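# When automatic deflation backfires: a loss floor in SGD learning of shallow neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Nichani, Wu and Lee proved that online SGD learns a two-layer teacher $f_*=\sum_{p\le P}a_p\sigma(\langle v_p^*,\cdot\rangle)$ with orthonormal directions, and that the loss follows a scaling law, when $\sigma$ is even with information exponent $k>2$. We show that evenness cannot be relaxed even slightly. Take any such polynomial activation with at least two Hermite components, and add an arbitrarily small multiple of a suitable odd Hermite polynomial. Teacher and student share the new activation. Each teacher neuron is then missed independently with probability $1/4$, at widths up to $\exp(d^{\delta})$ and for polynomially longer than the predicted learning time. The scaling law therefore acquires a floor that width does not lower. If one teacher neuron dominates, and in particular if the teacher is a single neuron, the failure lasts forever under gradient flow and for exponentially many steps of SGD. The cause is deflation itself: two misoriented student neurons overshoot the leading Hermite coefficient of their teacher and repel all other neurons from it.

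## 1 Introduction

When a network is trained on a Gaussian single-index target, the length of the initial plateau is governed by the *information exponent* $k$, the lowest degree in the Hermite expansion of the activation [BGJ21]. Ren, Nichani, Wu and Lee [RNWL25] built a theory of scaling laws on this fact. For an orthogonal teacher with coefficients $a_p\asymp p^{-\beta}$, $\beta>1/2$, they showed that a width-$m$ student with small initialization acquires the teacher neurons one after another. Up to logarithms, its loss at time $t$ (step size times number of steps) is

$$\mathcal L(t)\sim (t/d^{k/2-1})^{(1-2\beta)/\beta}\vee m^{1-2\beta}.$$

The proof rests on *automatic deflation* [GRWZ21]: once a teacher neuron is fitted, it stops attracting the other student neurons.

Their activation is even. This is presented as a simplification, which avoids neurons that start in the wrong hemisphere. Since half of the neurons start in the right one, it is natural to expect that dropping it costs only a constant factor in width. A counterexample has to overcome three obstacles.

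- **Overparameterization.** Any number of correctly oriented neurons must be kept from repairing the error.
- **Realizability.** With matched activations, one misoriented neuron underfits its teacher, so the teacher keeps attracting others.
- **Random initialization.** Exhibiting a bad local minimum is not enough. Training must reach it and stay there.

### 1.1 Our Contributions

We keep the teacher, student, loss and algorithm of [RNWL25], and perturb the activation.

**Theorem (informal, failure of recovery).** *Let $\sigma_e$ be an even polynomial with information exponent $k>2$ and at least two Hermite components. Let $\sigma=\sigma_e+\sqrt\alpha\,h_N$, with $N$ a large odd constant and $\alpha>0$ any small constant. Each teacher neuron is missed independently with probability $1/4$, for widths up to $\exp(d^\delta)$. For a single-neuron teacher the failure is permanent.*

**Proposition (informal, loss floor).** *For power-law coefficients, the loss stalls at about $2\alpha\sum_pa_p^2B_p$, where the $B_p$ are independent Bernoulli$(1/4)$ variables.*

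For example, one can take $\sigma=(h_4+h_6)/\sqrt2+\sqrt\alpha\,h_{49}$. The proof has two main ingredients.

- *Overshoot.* Two misoriented neurons split symmetrically. Their best joint fit exceeds the teacher in degree $k$, which reverses the sign of the signal seen by every unaligned neuron.
- *Decoupling with a persistent residual.* In [RNWL25], a finished task has essentially no residual. Here a failed task keeps exerting forces as large as the signal, so we control their signs.

**Organization.** Section 2 states the results and Section 3 explains the mechanism. Further related work and all proofs are in the appendix.

## 2 Problem Setting and Main Results

### 2.1 Setting and Algorithm

**Architecture.** For $X\sim\mathcal N(0,I_d)$, let

$$f_*(X)=\sum_{p=1}^Pa_p\sigma(\langle v_p^*,X\rangle),\qquad f(X)=\sum_{j=1}^m b_j\,\sigma(\langle w_j,X\rangle),\qquad b_j=\|v_j\|^2,\quad w_j=\frac{v_j}{\|v_j\|}.$$

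The $v_p^*$ are orthonormal, $a_1\ge\dots\ge a_P>0$, and $\sum_pa_p^2=1$. We call $b_j$ the *mass* of neuron $j$. The normalized Hermite polynomials are denoted $h_i$.

**Assumption 2.1 (Link function).** Let $\sigma_e=\sum_{i=k}^n\hat\sigma_ih_i$ be even with unit norm, where $n>k\ge4$ and $\hat\sigma_k\hat\sigma_n\neq0$. Put $c_i=\hat\sigma_i^2$ and

$$A(z)=\sum_ic_iz^i,\qquad \mu=A'(1),\qquad V=\sum_ic_i(i-\mu)^2+2A''(1).$$

The activation is $\sigma=\sigma_e+\sqrt\alpha\,h_N$, where $N$ is odd, $N\ge n^2$, and $(N-\mu)(\mu-k)>V$.

Since $\mu>k$, every large odd $N$ qualifies. In the example above, $\mu=5$ and $V=43$. Up to normalization, $\sigma$ satisfies all conditions of [RNWL25] except evenness.

**Algorithm.** The $v_j$ start independent and uniform on the sphere of radius $\sigma_0$. We run either gradient flow on $\mathcal L=\frac12\mathbb E(f-f_*)^2$, or online SGD with step size $\eta$ and one fresh sample per step. For SGD, time means $\eta$ times the number of steps. For constants $\delta,C_0>0$, we consider $d\to\infty$ with

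$$P\le d^\delta,\quad a_P\ge d^{-\delta},\quad P^2\log^3d\le m\le e^{d^\delta},\quad e^{-d^\delta}\le\sigma_0\le \frac{d^{-C_0}}{\sqrt m},\quad \eta\le d^{-C_0}.\tag{1}$$

### 2.2 Limits of SGD Learning

The *leader* and *runner-up* of teacher $p$ are the neurons with the largest and second largest values of $|\langle w_j(0),v_p^*\rangle|$. Let $\mathcal B$ be the set of $p$ for which both of these overlaps are negative. The signs of the overlaps are uniform and independent of their absolute values. Hence each $p$ lies in $\mathcal B$ independently with probability exactly $1/4$.

**Theorem 2.2 (Main theorem).** *Fix $\sigma_e,N$ as in Assumption 2.1. For every sufficiently small $\alpha>0$ there are constants $\delta,C_0>0$ and $E_*=2\alpha-O(\alpha^2)$ with the following property. Assume (1), and put $T_0=d^{k/2-1+2\delta}$ and $T=d^{k/2-3/4}$. For both gradient flow and online SGD, with probability $1-o(1)$:*

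*(a) **(Missed neurons).** If $p\in\mathcal B$, then $\max_j\langle w_j(t),v_p^*\rangle\le d^{-1/3}$ for all $t\le T$.*

*(b) **(Learned neurons).** If $p\notin\mathcal B$, then some $j$ has $\|w_j-v_p^*\|+|b_j-a_p|\le1/d$ throughout $[T_0,T]$.*

*(c) **(Loss value).** The difference $\mathcal L(t)-E_*\sum_{p\in\mathcal B}a_p^2$ is at least $-1/d$ on $[0,T]$ and at most $1/d$ on $[T_0,T]$.*

**Theorem 2.3 (Permanent failure).** *There is a constant $\tau=\tau(\sigma)>0$ with the following property. Suppose in addition that $\sum_{p\ge2}a_p^2\le\tau^2$. Then, with probability at least $1/4-o(1)$,*

$$\mathcal L(t)\ge\alpha\qquad\text{and}\qquad\max_j\langle w_j(t),v_1^*\rangle\le1/2.$$

*This holds for all $t\ge0$ under gradient flow, and for all $t\le e^d$ under online SGD.*

We note three consequences.

- For $\alpha=0$, and with $m$ at most a small power of $d$, [RNWL25, Theorem 2.1] recovers every teacher neuron by time $T_0$. That guarantee is therefore unstable under perturbations of $\sigma$ that are arbitrarily small in any norm.
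- For $P=1$, the failure probability tends to exactly $1/4$. Raising the width from $\log^3d$ to $e^{d^\delta}$ does not change it.
- Single-phase training can be much worse than layer-wise training. For $P=1$, spherical gradient flow on the correlation loss sends every neuron with positive initial overlap to $v_1^*$. Layer-wise training thus succeeds with probability at least $1-2^{-m}$.

### 2.3 Neural Scaling Laws

**Corollary 2.4 (Loss floor).** *In Theorem 2.2, let $a_p\propto p^{-\beta}$ and $P\to\infty$. If $0\le\beta\le1/2$, then $\min_{t\le T}\mathcal L(t)\to E_*/4$ in probability. If $\beta>1/2$, it converges in law to the almost surely positive variable*

$$E_*\,\frac{\sum_{p\ge1}B_p\,p^{-2\beta}}{\sum_{p\ge1}p^{-2\beta}},\qquad B_p\ \text{i.i.d. Bernoulli}(1/4).$$

For every $\beta>1/2$, Theorem 2.3 also covers teachers with $a_p\asymp p^{-\beta}$: take $a_p=cp^{-\beta}$ for $p\ge2$, with $c$ small.

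## 3 Overview of Proof Ideas

### 3.1 The Idealized Learning Dynamics

Consider one teacher $v^*$, and write $e=-v^*$ and $x=\langle w,e\rangle$. Near the equator, $\dot x\approx kc_kx^{k-1}$. Neurons therefore escape in the order of $|x(0)|$, whatever their signs.

If the leader escapes towards $v^*$, it fits the teacher. Otherwise it stops at $e$, where it nearly fits the even part and has the odd part reversed. A weak attractive signal remains, and the runner-up escapes next. If it heads to $v^*$, it replaces the leader.

If the runner-up also heads to $e$, the two neurons split to angles $\pm\theta$, which reduces their reversed odd part. The even part limits the split. The loss changes by about $V\theta^4/8-(N-\mu)\alpha\theta^2$, so

$$\theta^2\approx2\lambda\alpha,\qquad \lambda:=2(N-\mu)/V.$$

Splitting attenuates degree $i$ by $\cos^i\theta$. The total mass compensates for the *average* degree $\mu$ and becomes $b\approx1-2\alpha+\mu\theta^2/2$. The lowest degree is attenuated less than average, so

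$$b\cos^k\theta\approx1+\big((\mu-k)\lambda-2\big)\alpha>1.$$

The last inequality is the condition on $N$ in Assumption 2.1. Unaligned neurons respond only to degree $k$, so they are now pushed back to the equator.

### 3.2 The Gradient Flow Dynamics

With many teachers, each split pair repels other neurons, and its splitting direction drifts under the forces of the other teachers. The degree-$k$ potential of a split pair has only even monomials, all with negative coefficients. We use this to show that overlaps between different tasks stay near $d^{-1/2}$. When one teacher dominates, an energy argument confines all other neurons to a slab around its equator forever.

### 3.3 Online Stochastic Gradient Descent

We prove both theorems for all trajectories whose velocity is within a small relative error of gradient flow. Averaging over short rounds shows that SGD is such a trajectory.

## 4 Conclusion

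Evenness is a substantive hypothesis in [RNWL25]. Without it, deflation can hide a teacher neuron that has not been fitted, and overparameterization does not help.

The result has limits. The floor is a small constant, and the split pair does locate the axis of its teacher to within $O(\sqrt\alpha)$. We prove permanence only for a dominant neuron; for general coefficients the horizon is $T$. We also use two features of the model of [RNWL25], small initialization and a nonnegative second layer. Signed second layers and perturbations of a single Hermite polynomial remain open.

## A Additional Related Works

**Success of overparameterization.** Mean-field theory gives conditions under which infinitely wide networks reach a global minimum [CB18]. Polynomial width suffices for single-index targets of high information exponent when the weights stay on the sphere [GWB25]. For a single ReLU teacher, extra neurons slow convergence but do not prevent it [XD23]. The analysis of orthogonal teachers in [ZXDF26] removes small initialization, and again assumes an even activation.

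**Failure of training.** ReLU teacher–student landscapes have spurious minima [SS18], even at large student width [ZBGL26]. Those theorems concern the landscape rather than the trajectory from random initialization. Anti-aligned student neurons appear in the dynamics studied in [ZBG26]. The closest dynamical result we know is [BF24], where ReLU networks of arbitrary width fail on a three-point dataset because their neurons collapse onto a few directions. Here the target is realizable, the inputs are Gaussian, and almost all neurons remain unused.

**Borrowed ideas.** Ordering escapes by gaps in the initial overlaps, and running an induction on the irrelevant overlaps, follow [RNWL25], which builds on [GRWZ21, BGP24]. Describing nearly coincident atoms by their moments is standard for mixture models [HK18].

## B Structure of Gradient, Initialization and Landscape

Constants depend only on $\sigma$. In expansions in $\alpha$ they depend only on $\sigma_e$ and $N$. Function norms are in $L^2$ of the Gaussian measure.

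### B.1 Population Gradient

Let $\phi_w=\sigma(\langle w,\cdot\rangle)$. For unit vectors, $\langle\phi_w,\phi_{w'}\rangle=g(\langle w,w'\rangle)$, where $g(z)=A(z)+\alpha z^N$. For small $\alpha$, the polynomial $g$ is nonnegative and convex on $[-1,1]$, with $zg'(z)>0$ for $z\ne0$. Define the *potential*

$$R(w)=\sum_pa_pg(\langle w,v_p^*\rangle)-\sum_jb_jg(\langle w,w_j\rangle).$$

Then $-\nabla_{v_j}\mathcal L=\|v_j\|\big(2R(w_j)w_j+(I-w_jw_j^\top)\nabla R(w_j)\big)$.

A *$\zeta$-flow* is a Lipschitz curve with $\|\dot v_j+\nabla_{v_j}\mathcal L\|\le\zeta\|v_j\|$ for all $j$. With $B=\sum_jb_j$, it satisfies

$$\dot b_j=4b_j\big(R(w_j)+O(\zeta)\big),\quad \dot w_j=(I-w_jw_j^\top)\nabla R(w_j)+O(\zeta),\quad \dot{\mathcal L}\le-\|\nabla\mathcal L\|^2+\zeta\sqrt B\,\|\nabla\mathcal L\|.\tag{2}$$

Since $R(w_j)\le g(1)(1-b_j)$, all masses stay below $2$. A $\zeta$-flow on a finite interval can be continued by gradient flow, so our lemmas apply up to any stopping time.

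### B.2 Initialization

For a given $p$, let $s_1\ge s_2\ge s_3$ be the three largest values of $|\langle w_j(0),v_p^*\rangle|$.

**Lemma B.1.** *With probability $1-o(1)$:*

*(a) All initial overlaps $\langle w_j,v_p^*\rangle$ and $\langle w_i,w_j\rangle$, $i\ne j$, have modulus at most $d^{-1/2+\delta}$.*

*(b) The $2P$ leaders and runners-up are distinct, and $s_3\ge d^{-1/2}$ for every $p$.*

*(c) For every $p$ and $i=1,2$, we have $s_i\ge(1+d^{-4\delta})s_{i+1}$.*

*Proof.* Each overlap violates (a) with probability at most $2\exp(-d^{2\delta}/2)$, and a union bound applies.

For (b), choose $s_*$ that a given absolute overlap exceeds with probability $\log d/m$. This probability tends to zero, so $s_*\ge d^{-1/2}$. A binomial estimate gives $\mathbb P(s_3\le s_*)=O(\log^2d/d)$. In the range allowed by (a), the joint density of two coordinates of $w_j$ is at most a constant times the product of their densities. So the probability that (a) holds and some neuron exceeds $s_*$ for two teachers is $O(P^2\log^2d/m)=o(1)$.

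For (c), condition on $s_{i+1}=s\le d^{-1/2+\delta}$. The $i$ larger values are then, up to ordering, independent with density proportional to $(1-x^2)^{(d-3)/2}$ on $(s,1]$. This density varies by a bounded factor on $[s,s+d^{-1/2-\delta}]$. Each value therefore lies below $(1+d^{-4\delta})s$ with probability $O(d^{-2\delta})$. Sum over $p\le d^\delta$. ∎

### B.3 The Split Pair

Here and in Section C.1, the teacher is $\phi_{-e}$ for a unit vector $e$. The two-neuron loss is

$$E=\tfrac12\|\phi_{-e}-b_1\phi_{w_1}-b_2\phi_{w_2}\|^2.$$

One neuron placed at $e$ has optimal mass $b_\circ=\frac{1-\alpha}{1+\alpha}$ and loss $E_\circ=\frac{2\alpha}{1+\alpha}$.

Write $w_j=x_je+z_j$ with $z_j\perp e$, and let $\gamma=\langle w_1,w_2\rangle$. By (2), an $\varepsilon$-flow of $E$ satisfies, for $\{i,j\}=\{1,2\}$,

$$\dot z_j=-\omega_jz_j-b_ig'(\gamma)z_i+f_j,\qquad \omega_j=-x_jg'(-x_j)-b_i\gamma g'(\gamma),\qquad\|f_j\|\le\varepsilon.\tag{3}$$

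Define

$$D(z)=1-A(z)^2-\frac{(1-z^2)A'(z)^2}{\mu},\qquad \Gamma(z)=\frac{A(z)-z^N}{\sqrt{D(z)}}.$$

**Lemma B.2.** *We have $D=(1-z)^2\tilde D$, where $\tilde D$ is a polynomial that is positive on $[0,1]$ and $\tilde D(1)=V$. The function $\Gamma$ extends analytically to $[0,1]$, with $\Gamma(0)=0$, $\Gamma(1)=(N-\mu)/\sqrt V$ and $\Gamma'>0$ on $(0,1]$. Moreover, $(A-z^N)'>0$ on $(0,1-1/n]$.*

*Proof.* Differentiation gives $-D'=\frac2\mu A'\,[\mu A-zA'+(1-z^2)A'']$. Also,

$$\mu A-zA'=\sum_{i<j}c_ic_j(j-i)(z^i-z^j).$$

Hence $-D'=(1-z)K(z)$, where $K$ has nonnegative coefficients, degree at most $2n-2$, and $K(1)=2V$. Since $D(1)=0$,

$$\tilde D(z)=\int_0^1s\,K(1-s+sz)\,ds.$$

So $\tilde D$ has nonnegative coefficients, a positive constant term, degree at most $2n-2$, and $\tilde D(1)=V$. The polynomial $S=(A-z^N)/(1-z)$ also has nonnegative coefficients, and $S(1)=N-\mu$. Since $\Gamma=S/\sqrt{\tilde D}$, it remains to show $zS'/S>z\tilde D'/(2\tilde D)$.

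Let $0<z\le1-1/n$. Then $zA'\ge\mu z^n$, while $Nz^{N-n}\le Ne^{1-N/n}\le n^2e^{1-n}<1$ because $n\ge6$. Thus $(A-z^N)'>0$. Together with $D'\le0$, this gives

$$zS'/S>z/(1-z)\ge z\tilde D'/(2\tilde D).$$

The function $zS'/S$ is nondecreasing, because $S$ has nonnegative coefficients. For $z\ge1-1/n$ we therefore have $zS'/S>n-1\ge z\tilde D'/(2\tilde D)$. ∎

In a plane containing $e$, let $\theta_j$ be the signed angle from $e$ to $w_j$.

**Proposition B.3.** *Fix $c_0\in(0,\Gamma(1)^2)$. For small $\alpha$, the planar set*

$$\mathcal K=\{b_j\ge0,\ |\theta_j|\le\pi/2,\ E\le E_\circ-c_0\alpha^2\}$$

*is a compact subset of $\{b_j>0,\ |\theta_j|<\pi/2\}$. Up to relabeling, it contains exactly one critical point. This point has $b_1=b_2=b_*/2$, angles $\pm\theta_*$ and loss $E_*=2\alpha-O(\alpha^2)$, where*

$$b_*=1+(\mu\lambda-2)\alpha+O(\alpha^2),\qquad\theta_*^2=2\lambda\alpha+O(\alpha^2).\tag{4}$$

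*Let $\mathcal M$ be the set of these pairs over all planes containing $e$, and let $\Delta$ be the distance of $(v_1,v_2)$ from $\mathcal M$. For small $\Delta$, we have $E-E_*\asymp\Delta^2$ and $\|\nabla E\|\asymp\Delta$, uniformly in $d$.*

*Proof.* **A priori bounds.** Let $\psi_\theta$ and $\chi_\theta$ be the ridge functions of $\sigma_e$ and $h_N$ at angle $\theta$. Put $\Psi=\sum_jb_j\psi_{\theta_j}-\psi_0$ and $H=\sum_jb_j\chi_{\theta_j}-\chi_0$. Then

$$E=2\alpha+\tfrac12\|\Psi\|^2+2\alpha\langle\chi_0,H\rangle+\tfrac\alpha2\|H\|^2.$$

We have $\|\Psi\|^2\ge c_k\|\sum_jb_jw_j^{\otimes k}-e^{\otimes k}\|^2$. Contracting this planar tensor to a matrix bounds $\sum_jb_jw_jw_j^\top-ee^\top$. As $|\theta_j|\le\pi/2$, we get

$$\textstyle|\sum_jb_j-1|+|\sum_jb_j\theta_j|+\sum_jb_j\theta_j^2=O(\|\Psi\|).$$

Taylor's theorem then gives $\|H\|=O(\|\Psi\|)$. On $\mathcal K$ we have $E\le2\alpha$, so $\|\Psi\|=O(\alpha)$.

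**Moment coordinates.** Let $b=b_1+b_2$ and $\bar\theta=\sum_jb_j\theta_j/b$. Define $(y_0,y_1,y_2,\vartheta)$ by

$$b=1+\alpha y_0,\quad\bar\theta=\alpha y_1,\quad\textstyle\sum_jb_j(\theta_j-\bar\theta)^2=\alpha y_2,\quad\vartheta=\theta_1+\theta_2-2\bar\theta.$$

On $\mathcal K$ the $y_i$ are bounded. The heavier neuron has angle $O(\sqrt\alpha)$, so the other has angle $\vartheta+O(\sqrt\alpha)$.

The numbers $\theta_j-\bar\theta$ are the roots of $s^2-\vartheta s-\alpha y_2/b$. Where $y_2>0$, the new variables are therefore smooth coordinates on unordered pairs. The central moments $M_l=\sum_jb_j(\theta_j-\bar\theta)^l$ obey

$$M_1=0,\qquad M_2=\alpha y_2,\qquad M_l=\vartheta M_{l-1}+(\alpha y_2/b)M_{l-2}.$$

Expand the trigonometric polynomials $\psi_\theta,\chi_\theta$ about $\bar\theta$. The recursion shows that $\Psi/\alpha$ and $H/\alpha$ are analytic in $(y,\vartheta,\alpha)$ up to and including $\alpha=0$. There,

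$$\Psi/\alpha=y_0\psi_0+y_1\psi_0'+y_2(\psi_\vartheta-\psi_0-\vartheta\psi_0')/\vartheta^2,$$

and likewise for $H/\alpha$. So $\mathcal E_\alpha=(E-2\alpha)/\alpha^2$ is analytic up to $\alpha=0$.

**The limit problem.** The functions $\psi_0$ and $\psi_0'/\sqrt\mu$ are orthonormal, and $\psi_\vartheta$ has squared distance $D(\cos\vartheta)$ from their span. At $\alpha=0$, let $\tilde y_0,\tilde y_1$ be the coefficients of $\Psi/\alpha$ along them, and let $\tilde y_2=y_2\sqrt{D(\cos\vartheta)}/\vartheta^2$. This is an invertible triangular change of variables, with $\tilde y_0=y_0+y_2(A(\cos\vartheta)-1)/\vartheta^2$. It gives $\langle\chi_0,H/\alpha\rangle=\tilde y_0-\tilde y_2\Gamma(\cos\vartheta)$, and hence

$$\mathcal E_0=\tfrac12(\tilde y_0+2)^2+\tfrac12\tilde y_1^2+\tfrac12\big(\tilde y_2-2\Gamma(\cos\vartheta)\big)^2-2-2\Gamma(\cos\vartheta)^2.$$

On $\mathcal K$ we have $\mathcal E_0\le-2-c_0/2$ for small $\alpha$. This keeps $y_2$ away from $0$ and $|\vartheta|$ away from $\pi/2$, which proves the first claim.

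By Lemma B.2, the only critical point of $\mathcal E_0$ in this range has $\vartheta=0$ and $\tilde y=(-2,0,2\Gamma(1))$, that is, $y=(\mu\lambda-2,0,2\lambda)$. It is a nondegenerate minimum because $\Gamma'(1)>0$. By compactness and the implicit function theorem, $\mathcal E_\alpha$ also has a unique critical point there, a nondegenerate minimum at distance $O(\alpha)$. Uniqueness and reflection symmetry force $y_1=\vartheta=0$ at this point. This gives (4).

**Directions orthogonal to the plane.** At the pair we have $z_2=-z_1$, so stationarity in (3) gives $\omega_1=\omega_2=\omega_*:=\frac{b_*}2g'(\cos2\theta_*)>0$. The Hessian in each direction orthogonal to the plane is therefore $\omega_*\begin{pmatrix}1&1\\1&1\end{pmatrix}$. By reflection symmetry it does not couple to the planar directions. So the full Hessian is positive semidefinite, and its kernel is the tangent space of $\mathcal M$. This proves the last claim. The constants are those for $d=3$, since $e,v_1,v_2$ span at most three dimensions. ∎

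For the pair $w_{1,2}=\cos\theta_*\,e\pm\sin\theta_*\,u$, put $x=\langle w,e\rangle$ and $y=\langle w,u\rangle$. Its potential is

$$R_*(x,y)=g(-x)-\frac{b_*}2\sum_\pm g(x\cos\theta_*\pm y\sin\theta_*).$$

**Lemma B.4 (Repulsion).** *There is $\rho\in(0,1/3]$ such that, for small $\alpha$:*

*(a) The degree-$k$ part of $R_*$ is a polynomial in $x^2,y^2$ with negative coefficients.*

*(b) For unit $w$ with $|x|=\rho$, we have $x\,\langle e,(I-ww^\top)\nabla R_*(w)\rangle\le-c<0$.*

*(c) Consider any pair with small $\Delta$, and let $R_0$ be its potential. There is a vector $\mathbf n$ with $\|\mathbf n\|\le C\Delta$ such that $R_0(w)\le C\langle\mathbf n,w\rangle^k$ for all unit $w$ with $|x|\le\rho$.*

*Proof.* By (4), coefficient by coefficient,

$$R_*=-\alpha\big(W(x)+\lambda y^2A''(x)\big)+O(\alpha^2),\qquad W=(\mu\lambda-2)A-\lambda xA'+2x^N.$$

The lowest term of $W$ is $c_k((\mu-k)\lambda-2)x^k$, whose coefficient is positive by Assumption 2.1. This proves (a) for $x^k$. The binomial theorem handles the other monomials.

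Choose $\rho$ so that $W$ and $xW'$ are at least a positive multiple of $x^k$ on $[-\rho,\rho]$. The quantity in (b) equals

$$-\alpha\Big[(1-x^2)xW'+\lambda y^2\big((1-x^2)xA'''-2x^2A''\big)\Big]+O(\alpha^2).$$

Since $xA'''\ge2A''\ge0$, part (b) follows.

For (c), write $(b_1w_1+b_2w_2)/b=\bar xe+\mathbf n$ with $\mathbf n\perp e$. Using convexity of $g$ twice,

$$R_0(w)\le g(-x)-b\,g(\bar xx+\langle\mathbf n,w\rangle)\le g(-x)-b\,g(\bar xx)+C|x|^{k-1}|\langle\mathbf n,w\rangle|.$$

The first two terms on the right equal $R_*(x,0)+O(\Delta x^k)\le-cx^k$. Young's inequality finishes the proof. ∎

## C Gradient Flow Analysis

We prove both theorems for every $\zeta$-flow with $\zeta\le d^{-2k}$ whose initialization satisfies Lemma B.1.

### C.1 Convergence for One Teacher

The potentials with no student neuron, and with one neuron of mass $b_\circ$ at $e$, are

$$U_0(x)=g(-x),\qquad U_1(x)=g(-x)-b_\circ g(x)=\tfrac{2\alpha}{1+\alpha}\big(A(x)-x^N\big).$$

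By Lemma B.2, both satisfy $xU'(x)>0$ for $0<|x|\le1/2$. Below, $\varepsilon$ is sufficiently small.

**Lemma C.1 (First arrival).** *Consider a one-neuron $\varepsilon$-flow with $|x(0)|=1/2$ and $b(0)\le\varepsilon$. Let $\Lambda=C\log(1/b(0))$ with $C$ large. Then $x$ keeps its sign. For $t\le\Lambda$, the vector $w$ is within $\Lambda\varepsilon$ of $\mathrm{span}(e,w(0))$. For $t\ge\Lambda$, the pair $(b,w)$ is within $O(\varepsilon)$ of $(b_\circ,e)$ if $x>0$, and of $(1,-e)$ if $x<0$.*

*Proof.* We have $\dot z=-xU_0'(x)z+f$ with $\|f\|\le\varepsilon$, and $xU_0'(x)\ge c$ for $|x|\ge1/2$. So $\|z\|$ decays exponentially to $O(\varepsilon)$, and the component off the plane is at most $\varepsilon t$. The mass obeys the logistic equation $\dot b=4b(U_0(x)-g(1)b+O(\varepsilon))$, with $U_0(x)\ge c$. ∎

**Lemma C.2 (Second arrival).** *Consider a two-neuron $\varepsilon$-flow. Suppose that initially $(b_1,w_1)$ is within $O(\varepsilon)$ of $(b_\circ,e)$, that $|x_2|=1/2$, and that $b_2\le\varepsilon^{C}$. Let $\Lambda=C\log(1/b_2(0))$, with $C$ large, and assume $\Lambda\varepsilon$ is small. For $t\le\Lambda$, both directions are within $O(\Lambda\varepsilon)$ of $\mathrm{span}(e,w_2(0))$. Moreover:*

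*(a) If $x_2(0)=1/2$, then $x_1,x_2>0$ at all times, and $\Delta=O(\varepsilon)$ for $t\ge\Lambda$.*

*(b) If $x_2(0)=-1/2$, then for $\Lambda\le t\le c/\varepsilon$,*

$$b_1+|1-b_2|=O\big(1/(1+t-\Lambda)\big),\qquad\|z_2\|=O(\varepsilon),\qquad\|z_1\|=O(\varepsilon t).$$

*On this interval, with $\varsigma=\frac{\mu-\alpha N}{\mu+\alpha N}$, the vector $\xi=z_1+\varsigma z_2$ satisfies*

$$\dot\xi=-\omega\xi+f_1+\varsigma f_2+O\big((b_1+\|z_1\|^2)\|z_2\|\big),\qquad\omega\ge0.\tag{5}$$

*Proof.* **While $b_2$ is small.** Primed constants do not depend on $\alpha$. In case (a), let $\mathcal I=[1/2,x_+]$, where $x_+<1$ is a point at which $(A-x^N)'<0$. In case (b), let $\mathcal I=[-1,-1/2]$. On $\mathcal I$ we have $U_1\ge c'\alpha$. At each endpoint other than $-1$, the derivative $U_1'$ points inward and has size at least $c'\alpha$.

The point $(b_\circ,e)$ is a nondegenerate one-neuron minimum, uniformly in $\alpha$, and neuron 2 exerts a force of order $b_2$. As long as $b_2$ has been increasing, neuron 1 therefore stays within $C'b_2+O(\varepsilon)$ of this point. Up to errors of that order,

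$$\dot x_2=(1-x_2^2)U_1'(x_2),\qquad\dot b_2/b_2=4U_1(x_2),\qquad\omega_2=x_2U_1'(x_2),$$

and $\omega_1\ge c'$. Fix a small $c''$ and put $\bar b=c''\alpha$. Until $b_2$ reaches $\bar b$, the overlap $x_2$ stays in $\mathcal I$ and $b_2$ grows exponentially. This stage has length of order $\log(1/b_2(0))$, and $\int b_2\,dt=O(1)$ over it.

**Case (a).** The components $z_j^\perp$ off the plane also obey (3). For a large constant $K$, the quantity

$$Z=\|z_2^\perp\|/\sqrt{1-x_2^2}+K\|z_1^\perp\|$$

satisfies $\dot Z\le C(b_2+\varepsilon)Z+C\varepsilon$, because the derivative of the square root cancels $\omega_2$. So $Z=O(\Lambda\varepsilon)$ during the first stage. When $b_2=\bar b$,

$$E\le E_\circ-\bar b\,U_1(x_2)+C'\bar b^2+O(\varepsilon)\le E_\circ-2c_0\alpha^2,$$

with $c_0>0$ independent of $\alpha$. The projection of the pair onto the plane thus lies in $\mathcal K$.

By Proposition B.3, exact gradient flow from this projection stays in $\mathcal K$ and enters any given neighborhood of $\mathcal M$ in bounded time. By Gronwall's inequality, the $\varepsilon$-flow stays within $O(\Lambda\varepsilon)$ of it until then. Afterwards $\dot E\le-c\Delta^2+C\varepsilon^2$, so $\Delta$ decays exponentially to $O(\varepsilon)$. The matrix of (3) is then within $O(\Delta)$ of a negative semidefinite one, so $z_j^\perp=O(\Lambda\varepsilon)$ up to time $\Lambda$.

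**Case (b).** During the first stage, $\omega_2\ge c'\alpha$. For large $K$ and small $c''$, (3) shows that $\|z_2\|+K\|z_1\|$ decays exponentially to $O(\varepsilon)$. The same estimate keeps $z_j^\perp=O(\varepsilon)$. Since $b_2(0)\le\varepsilon^C$, both $z_j$ are $O(\varepsilon)$ when the stage ends.

Now consider the exact flow with $w_1=e$ and $w_2=-e$. Volterra's function $b_1+b_2-\log b_2$ has derivative $-8E$, so $(b_1,b_2)\to(0,1)$. The ratio $\nu=(1-b_2)/b_1$ satisfies $\dot\nu=-4g(1)b_2(\nu-b_\circ)-4\nu R(w_1)$, so $\nu\to b_\circ$.

Fix a small constant $\iota$. After a further bounded time, at $t_0$ say, the $\varepsilon$-flow therefore has $\|z_j\|\le C_\iota\varepsilon$ and lies strictly inside the region

$$|\nu-b_\circ|\le\sqrt\iota,\qquad b_1\le\iota,\qquad\|z_1\|\le\iota,\qquad\varepsilon+\|z_2\|\le\iota b_1.$$

In this region, $\gamma=-x_1+O(\iota b_1)$. Put $\mu_\pm=\mu\pm\alpha N$. With constants independent of $\iota$, equations (2) and (3) give

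$$\dot b_1=-4g(1)b_1^2\big(1-b_\circ\nu+O(\iota)\big),\qquad\dot\nu=-4g(1)\big(\nu-b_\circ+O(\iota)\big),$$

$$\omega_1=b_1\mu_-(\nu+O(\iota)),\qquad\omega_2=\mu_++O(b_1),\qquad-g'(\gamma)=\mu_-+O(b_1+\|z_1\|^2).$$

So the bound on $\nu$ persists, and $1/b_1\asymp1/b_1(t_0)+t-t_0$. Substituting into (3) gives (5), with $\omega=b_1\mu_-(\nu-\varsigma+O(\iota))$. This is positive because $N>\mu$ implies $\varsigma<b_\circ$.

Finally, suppose $\|z_2\|\le K\varepsilon$ up to time $t$, for a new constant $K$. By (5),

$$\|z_1\|\le(2C_\iota+K)\varepsilon+(2+C\iota K)\varepsilon(t-t_0).$$

Hence $b_1\|z_1\|\le C(C_\iota+1+\iota K)\varepsilon$, and (3) gives a bound of the same form on $\|z_2\|$. This is below $K\varepsilon$ when $\iota$ is small and $K$ is large. All the bounds, including those defining the region, therefore persist while $\varepsilon t\le c$. ∎

### C.2 Maintaining the Induction Hypothesis

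Put $e_p=-v_p^*$ and $x_{j,p}=\langle w_j,e_p\rangle$. The *block* $J_p$ contains the leader of $p$. If the leader has $x_{j,p}(0)>0$, it also contains the runner-up. The blocks are disjoint by Lemma B.1. We use the following terms.

- A member of $J_p$ *arrives* when $|x_{j,p}|$ first equals $1/2$. It *settles* at time $\Lambda/a_p$ after that, with $\Lambda$ from Lemma C.1 or C.2.
- A neuron is *light* if it has not arrived. Neurons in no block are always light.
- A neuron is *outside* block $p$ if it is not in $J_p$, or if it is the runner-up and the leader has not settled.

To each neuron we attach a vector $\xi_j$, which records the part of its block orthogonal to the teacher axis. In the table, $z_1,z_2$ are the components of the leader and runner-up orthogonal to $e_p$, and $u_p=(z_1-z_2)/\|z_1-z_2\|$.

| Type | State of neuron $j$ | $\xi_j$ |
|---|---|---|
| 1 | light | $w_j-x_{j,p}e_p$ if $j\in J_p$; $w_j$ if in no block |
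| 2 | arrived, not settled | frozen at its arrival value |
| 3 | settled leader | $0$ |
| 4 | settled runner-up, $p\in\mathcal B$ | $\sin\theta_*\,u_p$ |
| 5 | settled runner-up, $p\notin\mathcal B$ | $z_1+\varsigma z_2$ |

Let $Y_0=d^{-1/2+3\delta}$ and $Y=d^\delta Y_0$.

**Induction Hypothesis C.3.**

*(a) Light neurons have $\sigma_0^2/d\le b_j\le d\sigma_0^2$.*

*(b) If $j$ is outside block $p$, then $|x_{j,p}|\le Y$ and $|\langle w_j,w_i\rangle|\le Y$ for all $i\in J_p\setminus\{j\}$.*

*(c) For all $q$ and $i\ne j$, we have $|\langle\xi_j,e_q\rangle|\le Y$ and $|\langle\xi_i,\xi_j\rangle|\le Y$.*

This holds at time $0$. We work up to the first violation in $[0,T]$ and prove strictly stronger bounds, so no violation occurs.

The notation $\tilde O$ hides factors $d^{O(\delta)}$. A quantity is *negligible*, written $\mathrm{ng}$, if the time integral of its norm is $\tilde O(d^{-3/4})$. In particular, anything of size $\tilde O(d^{-k/2})$ is negligible.

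**Step 1: forces between blocks.** The light neurons have total mass at most $d^{-2k}$, so their effect is negligible. Let $\varepsilon=d^{3\delta}Y^{k-1}$. After dividing masses by $a_p$ and multiplying time by $a_p$, the arrived members of block $p$ follow an $\varepsilon$-flow for their own teacher alone.

Lemmas C.1 and C.2 apply when $C_0$ is large, with $\Lambda=\tilde O(1)$ and $\varepsilon T=\tilde O(d^{-1/4})$. They show that when $j$ settles, $\xi_j$ is multiplied by a number in $[-1,1]$, up to an error $\tilde O(\varepsilon)$. We count these errors as negligible terms.

Let $R_q$ be the potential of teacher $q$ together with its arrived members. Define $\kappa_q(t)$ as follows:

- $\kappa_q=a_qc_k$ before the leader arrives;
- $\kappa_q=a_qc_k(1-b_\circ)$ if $|J_q|=2$, the leader has settled, and the runner-up has not arrived;
- $\kappa_q=0$ otherwise.

Call $q$ *trapped* if $q\in\mathcal B$ and its runner-up has settled. In that case let $Q_q$ be $a_q$ times the degree-$k$ part of $R_*$, in the directions $(e_q,u_q)$. Otherwise let $Q_q(w)=\kappa_q\langle w,e_q\rangle^k$. For $j$ outside block $q$,

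$$R_q(w_j)=\mathrm{ng},\qquad\nabla R_q(w_j)=\nabla Q_q(w_j)+\mathrm{ng}.\tag{6}$$

The first claim holds because $R_q(w_j)=O(Y^k)$. The errors in the second are:

- $O(Y^k)$, from degrees above $k$;
- $O(\varepsilon Y^{k-2})$, from the $O(\varepsilon)$ deviations of settled neurons;
- $O(Y^{k-1})$, for the time $\tilde O(1)$ between an arrival and settling;
- $O(Y^{k-1})$ times the decaying mass errors of Lemma C.2(b), whose integral is $\tilde O(1)$.

Also, $\nabla Q_q(w_j)$ has norm $O(Y^{k-1})$ and lies in the span of $e_q$ and, if $q$ is trapped, $u_q$. Its component along $w_j$, or along $e_p$ or $u_p$ for $p\ne q$, is therefore negligible.

**Step 2: arrival times.** Let $\Theta_p(t)=k(k-2)\int_0^t\kappa_p$. Take a light $j\in J_p$ and write $x=x_{j,p}$. While $j$ is outside the block, $\dot x=k\kappa_px^{k-1}+\mathrm{ng}$. At all other times before its arrival,

$$\dot x=a_p(1-x^2)U'(x)+O(\varepsilon|x|^{k-2})+\mathrm{ng},$$

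with $U=U_0$ for the leader and $U=U_1$ for the runner-up. Both drifts point outward, so $x$ keeps its sign and $|x|\ge d^{-1/2}/2$.

In the second regime, $\frac d{dt}|x|\ge ca_p|x|^{k-1}+\mathrm{ng}$. Integrating this against $1$ and against $|x|^{2-k}$ gives

$$\int a_p|x|^{k-1}dt=O(1),\qquad\int|x|\,dt=\tilde O(d^{(k-3)/2}).$$

By the first bound and (6), the mass of a light neuron changes by a bounded factor. This improves C.3(a). By the second bound, $\varepsilon|x|$ is negligible.

The second regime thus reads $\frac d{dt}|x|=k\kappa_p|x|^{k-1}\varphi(|x|)+\mathrm{ng}$, where $\varphi>0$ on $[0,1/2]$ and $\varphi(s)=1+O(s)$. Separating variables in both regimes gives, until $j$ arrives,

$$|x(t)|^{2-k}+\Theta_p(t)=|x(0)|^{2-k}+\tilde O(d^{k/2-5/4}).\tag{7}$$

So all members settle by time $O(d^{k/2-1+\delta})$. Since $\Theta_p$ is constant after the last arrival in block $p$, at all times

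$$\Theta_p(t)\le s_{|J_p|}^{2-k}+\tilde O(d^{k/2-5/4}).\tag{8}$$

Until the leader settles, (8) holds with $s_1$ in place of $s_{|J_p|}$.

**Step 3: motion of the vectors $\xi_j$.** For $j\in J_p$ and $\xi=\xi_j$, we claim that

$$\dot\xi=-\omega\xi+\sum_{q\ne p}G_q+\mathrm{ng},\qquad\omega\ge0.\tag{9}$$

For a neuron in no block, the sum runs over all $q$. Types 2 and 3 have $\omega=0$ and $G_q=0$. The other types follow from (6).

*Type 1.* Here $G_q=\nabla Q_q(\xi)$. Replacing $w_j$ by $\xi$ costs $O(|x_{j,p}|Y^{k-1})$, which is negligible by Step 2. The neuron's own block contributes $\omega=a_pxU'(x)\ge0$ in the second regime of Step 2, and a negligible term in the first.

*Type 4.* By (3), in rescaled time,

$$\dot z_1-\dot z_2=-(\omega_1-b_1g'(\gamma))z_1+(\omega_2-b_2g'(\gamma))z_2+f_1-f_2.$$

Both coefficients vanish on $\mathcal M$, so they are $O(\varepsilon)$. The components of $z_1,z_2$ orthogonal to $u_p$ are also $O(\varepsilon)$. Hence $\dot\xi=\frac12(I-u_pu_p^\top)(f_1-f_2)+O(\varepsilon^2)$. Since $\nabla Q_q$ is odd, in the original time this gives $\omega=0$ and

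$$G_q=\tfrac12\big[\nabla Q_q(\xi+\cos\theta_*\,e_p)+\nabla Q_q(\xi-\cos\theta_*\,e_p)\big].$$

*Type 5.* Use (5). Because $\|z_1\|^2=\tilde O(d^{-1/2})$, its error term is negligible. So is the cost of replacing $w_1,w_2$ by $e_p+\xi$ and $-e_p$. Thus

$$G_q=\nabla Q_q(\xi+e_p)-\varsigma\nabla Q_q(e_p).$$

This proves (9). If $q$ is not trapped, then in every case $G_q$ is either $0$ or $k\kappa_q\langle\xi,e_q\rangle^{k-1}e_q$.

If $q$ is trapped, Lemma B.4(a) shows that $\partial_xQ_q$ has the sign of $-x$ and $\partial_yQ_q$ has the sign of $-y$. It also shows that $|\partial_yQ_q|$ increases with $|x|$ and $|y|$. Since $e_p\perp e_q$, in every case

$$\langle G_q,e_q\rangle\langle\xi,e_q\rangle\le0,\qquad\langle G_q,u_q\rangle\langle\xi,u_q\rangle\le0\ \text{ whenever }|\langle\xi,u_q\rangle|\ge2|\langle e_p,u_q\rangle|.\tag{10}$$

For type 1 the last condition is not needed.

**Step 4: closing the induction.** Let $x=\langle\xi_j,e_q\rangle$. If $j\in J_q$, then $x=0$. Otherwise (9) and (10) give

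$$\tfrac d{dt}|x|\le k\kappa_q|x|^{k-1}+\mathrm{ng},\qquad|x(0)|\le s:=s_{|J_q|}/(1+d^{-4\delta}).$$

Integrate from the last time at which $|x|\le s$, and use (8). For small $\delta$,

$$|x(t)|^{2-k}\ge s^{2-k}-s_{|J_q|}^{2-k}-\tilde O(d^{k/2-5/4})\ge d^{-4\delta}s_{|J_q|}^{2-k}.$$

So $|x|\le Y_0$. In the same way, (7) shows that a runner-up has $|x_{j,p}|\le Y_0$ until its leader settles.

Next, differentiate $\langle\xi_i,\xi_j\rangle$ using (9) for both factors. By C.3(c), a term $\langle G_q,\xi_j\rangle$ is negligible unless $q$ is trapped and $\xi_j=\sin\theta_*\,u_q$. In that case, (10) and the bound just proved show that the term does not increase $|\langle\xi_i,\xi_j\rangle|$ once this exceeds $2Y_0$. Hence $|\langle\xi_i,\xi_j\rangle|\le3Y_0$. This improves C.3(c).

Finally, by Lemmas C.1 and C.2, each $w_i$ with $i\in J_p$ equals $x_{i,p}e_p$ plus a bounded combination of the $\xi$'s of its block, up to $\tilde O(\varepsilon)$. Until the leader settles, this combination involves only $\xi_i$. All overlaps in C.3(b) are therefore $O(Y_0)$. The hypothesis thus holds on $[0,T]$. ∎

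### C.3 Proof of Theorem 2.2

If $p\in\mathcal B$, both members of $J_p$ keep $x_{j,p}>0$, and all other neurons have $|x_{j,p}|\le Y$. This gives (a).

All members settle before $T_0/2$. Lemmas C.1 and C.2(b) then give (b), with error $o(1/d)$.

For (c), let $r_p$ be teacher $p$ minus its block. On $[T_0,T]$ we have $\frac12\|r_p\|^2=a_p^2E_*\mathbf 1\{p\in\mathcal B\}+\tilde O(d^{-2})$. For $p\ne q$, C.3(b) gives $\langle r_p,r_q\rangle=O(Y^k)$. The loss on this interval is therefore $E_*\sum_{p\in\mathcal B}a_p^2+o(1/d)$. By (2), $\dot{\mathcal L}\le\zeta^2B/4$, and $B\le4P+1$. So the lower bound extends to earlier times. ∎

### C.4 Proof of Theorem 2.3

Suppose $1\in\mathcal B$, and label the members of $J_1$ as neurons 1 and 2. Put

$$e=e_1,\qquad r_0=\phi_{-e}-b_1\phi_{w_1}-b_2\phi_{w_2},\qquad F=\sum_{j\ge3}b_j\phi_{w_j}.$$

Note that $\|f_*-\phi_{-e}\|\le2\tau$. Choose small constants $\Delta_0$, then $\ell$, then $\tau$. At time $T_0$ the following hold strictly:

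$$\Delta\le\Delta_0,\qquad|\langle w_j,e\rangle|\le\rho\ \text{ for }j\ge3,\qquad\mathcal L\le E_*+\ell.\tag{11}$$

We show that none of them can be the first to fail.

The degree-$k$ component of $F$ gives $\|\sum_{j\ge3}b_jw_j^{\otimes k}\|\le C\|F\|$. Pairing this tensor with $I^{\otimes k/2}$ shows $B\le Cd^{k/4}$. Pairing it with $\mathbf n^{\otimes k}$ and using Lemma B.4(c) shows

$$\langle r_0,F\rangle=\sum_{j\ge3}b_jR_0(w_j)\le C\Delta^k\|F\|.\tag{12}$$

By Proposition B.3,

$$\mathcal L=E-\langle r_0,F\rangle+\tfrac12\|F\|^2+O(\tau)\ge E_*+c(\Delta^2+\|F\|^2)-C\tau.\tag{13}$$

Hence $\Delta+\|F\|\le C\sqrt\ell$, so the first condition stays strict. The velocity of each $w_j$ is within $C\sqrt\ell$ of the velocity generated by $R_*$. By Lemma B.4(b), the second condition cannot fail.

For the third, suppose $\|\nabla\mathcal L\|\le d^{-k}$ at some time. Then

$$\langle f_*-f,F\rangle=-\tfrac12\sum_{j\ge3}\langle\nabla_{v_j}\mathcal L,v_j\rangle=o(1),$$

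so $\|F\|^2=\langle r_0,F\rangle+O(\tau)$. By (12), $\|F\|\le C(\Delta^k+\sqrt\tau)$. On the other hand, $c\Delta\le\|\nabla E\|\le C(\|F\|+\tau)$. For small $\Delta_0$, these two bounds give $\Delta+\|F\|\le C\sqrt\tau$, and so $\mathcal L\le E_*+C\tau<E_*+\ell/2$.

Thus $\|\nabla\mathcal L\|>d^{-k}$ whenever $\mathcal L\ge E_*+\ell/2$. At such times $\dot{\mathcal L}<0$ by (2), and the third condition cannot fail.

So (11) holds for all $t\ge T_0$. It bounds the overlaps with $v_1^*$ by $\rho\le1/3$, and (13) gives $\mathcal L\ge E_*-C\tau\ge3\alpha/2$. Theorem 2.2 covers $t\le T_0$. ∎

## D Online SGD Dynamics

Divide the steps into rounds of length $n_0=\lceil\eta^{-1/2}\rceil$, and interpolate linearly between the endpoints of the rounds.

**Lemma D.1.** *For large $C_0$, the following holds with probability $1-o(1)$. The interpolation is an $\eta^{1/10}$-flow until time $e^d$ or the first endpoint with $B>d^k$, whichever comes first. Over that period, each iterate $v_j$ is within $\eta^{1/3}\|v_j\|$ of the interpolation.*

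*Proof.* Let $K=\eta^{-1/(60N)}$, which is at least $d$. The per-sample gradient for neuron $j$ is

$$(f-f_*)(X)\,\|v_j\|\,\big[2\sigma(\langle w_j,X\rangle)w_j+\sigma'(\langle w_j,X\rangle)(I-w_jw_j^\top)X\big].$$

If $\|X\|\le K$ and $B\le2d^k$, its norm is at most $K^{3N}\|v_j\|=\eta^{-1/20}\|v_j\|$. We have $\mathbb P(\|X\|>K)\le e^{-K^2/4}$. So with probability $1-o(1)$, SGD agrees for $e^d/\eta+n_0$ steps with the version that ignores such samples. By Cauchy–Schwarz, ignoring them changes the mean gradient by at most $\eta\|v_j\|$.

Consider a round that starts with $B\le d^k$. Each $v_j$ moves by at most $4\eta^{9/20}\|v_j\|$ during it. Hence $\nabla_{v_j}\mathcal L$ changes by $O(\eta^{2/5})\|v_j\|$.

By Azuma's inequality in each coordinate, the average of the centered gradients over the round has norm at most

$$C\sqrt d\,K\eta^{-1/20}n_0^{-1/2}\|v_j\|\le\eta^{1/6}\|v_j\|,$$

except with probability $2de^{-K^2/2}$. A union bound over the $m$ neurons and at most $e^dK^{60N}$ rounds finishes the proof. ∎

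Take $C_0$ large enough that $\eta^{1/10}\le d^{-2k}$. Appendix C then applies to the interpolation. It gives $B\le Cd^{k/4}$ over the horizon of each theorem, so the stopping condition on $B$ is never met. The distance between the iterates and the interpolation is smaller than the slack in each conclusion. This proves Theorems 2.2 and 2.3 for online SGD.

## E Scaling Law Derivations

*Proof of Corollary 2.4.* By Theorem 2.2(c), with probability $1-o(1)$,

$$\min_{t\le T}\mathcal L(t)=E_*Z_P+O(1/d),\qquad Z_P=\sum_{p\le P}a_p^2\,\mathbf 1\{p\in\mathcal B\}.$$

The variable $Z_P$ has mean $1/4$ and variance at most $a_1^2$. If $\beta\le1/2$, then $a_1\to0$, so $Z_P\to1/4$ in probability. If $\beta>1/2$, the series $\sum_pp^{-2\beta}$ converges, so $Z_P$ converges in law to the stated ratio. That ratio vanishes only when every $B_p$ is zero, which has probability zero. ∎
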